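# Exact Interpolation Threshold of the Neural Tangent Kernel of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when the neural tangent kernel of a randomly initialized ReLU network is invertible on $N$ isotropic random points of $\mathbb R^d$. With $m$ hidden units, parameter counting requires $md\ge N$. The known sufficient conditions lose a polylogarithmic factor in high dimension and a power of $N$ in fixed dimension. For $d\ge4$, we prove that no spare parameter is needed: if $md\ge N$, then with probability tending to one as $m\to\infty$, uniformly in $d$, the kernel is invertible unless some point activates no unit. The bound $d\ge4$ is sharp. For $d=3$ and $N=3m$, we find the limit law of the corank, and the probability of invertibility tends to $0.1314\ldots$. For $d=2$ and $N=2m$, the rank is asymptotic to $5N/9$. As an application, $\lceil N/d\rceil$ units in the first layer suffice for a network of any depth with $d\ge4$, provided that no layer is entirely inactive on a data point.

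## 1 Introduction

The neural tangent kernel (NTK) of Jacot et al. (2018) is the Gram matrix of the parameter gradients of a network at the data points. It is invertible exactly when the linearized network can interpolate arbitrary labels. Results on its invertibility fall into three groups:

- concentration around an infinite-width kernel (Du et al., 2019; Oymak and Soltanolkotabi, 2020; Nguyen et al., 2021);
- generic rank for analytic activations (Holzmüller, 2021; Madden and Thrampoulidis, 2023);
- weights constructed from the data (Bubeck et al., 2020).

None of these methods has given the threshold for random ReLUs. Concentration needs extra units, and constructed weights are not random. The analytic argument fails because the ReLU kernel is singular on open sets of parameters.

The closest earlier works are Montanari and Zhong (2022) and Karhadkar et al. (2024). The former asked whether counting degrees of freedom predicts the interpolation threshold. For uniform data and weights on the sphere, with $N$ and $d$ polynomially related, they proved invertibility when $md/(\log md)^C\ge N$. Their ReLU experiment at $d=20$ shows a sharp transition at $md=N$, and they noted that their condition is suboptimal. The latter work allows every $d\ge3$, but for uniform data it needs $md=\tilde\Omega(N^{1+4/(d-1)})$. Both also bound the smallest eigenvalue, whereas this paper concerns the rank. In fixed dimension, Karhadkar et al. (2023) observed experimentally that the required width grows linearly in $N$. Becchetti et al. (2026) studied the related problem in which only the output layer is trained.

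We prove that parameter counting is exact in the model of Montanari and Zhong, including the square case $md=N$ and every fixed $d\ge4$. We also determine how it fails for $d=2,3$.

### 1.1 Arrangements and Contributions

Section 2 reduces the rank to a count of activation patterns in subspaces (lemma 1). Section 3 shows that a random pattern rarely lies in a given subspace (lemmas 4 and 5). The entries of a pattern are strongly dependent, so we obtain these estimates by moving the input along a random circle.

Section 4 proves that any deficiency not caused by zero rows comes from nearly parallel pairs of units (theorem 1). The exact threshold for $d\ge4$ follows (theorem 2). Section 5 treats $d=3$ (theorem 3) and $d=2$ (proposition 4). Section 6 applies the result to deep networks (theorem 4). Section 7 states what remains open.

### 1.2 Notes and Notations

1. We write $[m]=\{1,\dots,m\}$ and $z_+=\max(z,0)$. The space $\mathbb R^B$ is spanned by the coordinate vectors $e_j$, $j\in B$.
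2. The uniform probability on the unit sphere of $\mathbb R^d$ is $\omega$. The sine of the angle between $w$ and $w'$ is $\delta(w,w')$.
3. The letters $c,C$ denote positive absolute constants. Sections 3 and 4 assume that $d\ge3$ and that $m$ is large. The symbol $o(1)$ and the phrase "with high probability" (w.h.p.) refer to $m\to\infty$ and are **uniform in $d$**.
4. We use Rado's theorem in its defect form (Rado, 1942; Perfect, 1969). For subspaces $V_1,\dots,V_n$, the largest rank of a system of vectors $v_i\in V_i$ is $\min_{I\subset[n]}\big(\dim\sum_{i\in I}V_i+n-|I|\big)$.
5. A binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. Also, $\sum_{i\le k}\binom ni\le(en/k)^k$.
6. Let $\phi$ be $L$-Lipschitz, let $x_i$ be i.i.d., and let $\xi_i$ be independent random signs. For a finite family of bounded functions $u$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
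$$\mathbb E\max_u\sum_i\big(\mathbb E\phi(u(x_i))-\phi(u(x_i))\big)\le2L\,\mathbb E\max_u\sum_i\xi_iu(x_i).$$
7. Suppose each indicator $X_\alpha$ is independent of the family of indicators outside a set $B_\alpha\ni\alpha$. Then the total variation distance from $(X_\alpha)$ to independent Poisson variables with the same means is at most
$$C\sum_\alpha\sum_{\beta\in B_\alpha}\big(\mathbb EX_\alpha\,\mathbb EX_\beta+1_{\beta\ne\alpha}\mathbb EX_\alpha X_\beta\big)$$
(Arratia et al., 1989).

## 2 Tangent Matrix of ReLU Networks

### 2.1 Model Description

Consider the network
$$f(x)=\sum_{j=1}^ma_j\sigma(w_j\cdot x),\qquad\sigma(z)=z_+,\quad a_j\ne0.$$
The weights $W=(w_1,\dots,w_m)$ and the data $x_1,x_2,\dots$ are independent, and each vector has law $\omega$.

**Definition 1.** The *pattern* of $x$ is $s(x)=(1\{w_j\cdot x>0\})_{j\le m}\in\mathbb R^m$, and $s_J(x)$ is its restriction to $J\subset[m]$. The *tangent matrix* $\Phi_N$ is the $N\times md$ matrix with rows $s(x_i)\otimes x_i$. A point is *dead* if its pattern is zero.

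The Jacobian with respect to $W$ is $\Phi_N$ with rescaled columns. The derivative with respect to $a_j$ is a combination of those columns. Hence the NTK has the rank of $\Phi_N$, whether or not the output layer is trained.

Positive rescaling of any $w_j$ or $x_i$ preserves this rank, so Gaussian weights and data are covered. Each point is dead with probability $2^{-m}$.

### 2.2 Basic Principles

The first lemma is a standard use of Rado's theorem for generic vectors (Lovász, 1977). Soudry and Hoffer (2017) used a criterion of this type for networks.

**Lemma 1.** *Almost surely, for every finite index set $I$, the vectors $s(x_i)\otimes x_i$, $i\in I$, have rank*
$$|I|-\max_U\big(\#\{i\in I:s(x_i)\in U\}-d\dim U\big),\tag{2.1}$$
*where $U$ ranges over the subspaces of $\mathbb R^m$.*

*Proof.* Fix vectors $s_i\in\{0,1\}^m$ and regard the $x_i$ as free variables. The sum of the spaces $s_i\otimes\mathbb R^d$ over $i\in I'$ has dimension $d\operatorname{rank}(s_i)_{i\in I'}$. By note 4, the largest rank of $(s_i\otimes x_i)_{i\in I}$ is given by equation 2.1, with $s_i$ in place of $s(x_i)$.

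This rank is attained outside the zero set of a nonzero minor. The minor is a polynomial homogeneous in each $x_i$, so its zero set is null on the product of spheres. There are only countably many choices of $I$ and $(s_i)$. ∎

Until the end of section 4.3, put $N=md$, so that $\Phi_N$ is square.

**Definition 2.** The *excess* of a subspace $U\subset\mathbb R^m$ is
$$\operatorname{ex}(U)=\#\{i\le N:s(x_i)\in U\}-d\dim U=d\dim U^\perp-\#\{i\le N:s(x_i)\notin U\}.\tag{2.2}$$
We call $U$ *overfull* if it is nonzero, is spanned by some of $s(x_1),\dots,s(x_N)$, and has positive excess.

By lemma 1,
$$\operatorname{corank}\Phi_{md}=\max_U\operatorname{ex}(U).\tag{2.3}$$
A maximizer is spanned by the patterns it contains, and $\operatorname{ex}(\{0\})$ is the number of dead points. Therefore, if no subspace is overfull, the nonzero rows of $\Phi_{md}$ are independent.

## 3 Geometry of Random Units

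### 3.1 Preliminaries

Let $j^*$ minimize $\delta(w_j,w_l)$ over $l\ne j$, and put $\delta_*=(\log m)^7/m$. Unit $j$ is *crowded* if $\delta(w_j,w_{j^*})\le(\log m)^2/m$. Distinct units $j,l$ are *twins* if $\delta(w_j,w_l)\le\delta_*$.

**Definition 3.** The weights $W$ are *regular* if the following conditions hold.

- (a) For every $j$ and $2\le\ell<m$, the $\ell$th smallest of the numbers $\delta(w_j,w_l)$, $l\ne j$, exceeds $\frac13(\ell/m)^{4/5}$.
- (b) At most $(\log m)^5$ units are crowded.
- (c) If $d\ge4$, there are no twins.

**Lemma 2.** *The weights are regular w.h.p.*

*Proof.* The variable $\delta(w_1,w_2)^2$ has the law of $(g_2^2+\dots+g_d^2)/(g_1^2+\dots+g_d^2)$ for independent standard Gaussians $g_i$. This ratio increases with $d$. The cases $d=3$ and $d=4$ therefore give $\mathbb P(\delta\le r)\le r^2$ for $d\ge3$, and $\mathbb P(\delta\le r)\le Cr^3$ for $d\ge4$.

Conditions (b) and (c) follow from Markov's inequality. Condition (a) fails with probability at most
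$$m\sum_{\ell=2}^{m-1}\Big(\frac e9\Big(\frac\ell m\Big)^{3/5}\Big)^\ell\le m\sum_{\ell\ge2}3^{-\ell}\Big(\frac\ell m\Big)^{6/5}\le Cm^{-1/5}.\qquad∎$$

For regular weights, summing the bounds of (a) gives
$$\sum_{l\in B}\frac1{\delta(w_j,w_l)}\le15m^{4/5}|B|^{1/5}\qquad\text{for }B\subset[m]\setminus\{j,j^*\}.\tag{3.1}$$
Condition (a) also implies that the twin pairs are disjoint.

For a pair $p=\{j,l\}$ with $j<l$, let $\kappa_p=\operatorname{sign}(w_j\cdot w_l)$ and $\theta_p=\arcsin\delta(w_j,w_l)$. Its *lune* is
$$L_p=\{x:\kappa_p(w_j\cdot x)(w_l\cdot x)<0\},\qquad\omega(L_p)=\theta_p/\pi\le\delta(w_j,w_l)/2.$$
Put $b_p=e_j-\kappa_pe_l$, and let $H$ be the span of the $b_p$ over all twin pairs. Thus $\lambda\in H$ exactly when $\lambda$ vanishes on the units without a twin and $\lambda_j+\kappa_p\lambda_l=0$ on each twin pair.

Now let $g,g'$ be independent standard Gaussian vectors of $\mathbb R^d$, and set
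$$x(\tau)=g\cos\pi\tau+g'\sin\pi\tau.$$
This process is stationary, and the direction of $x(\tau)$ has law $\omega$. Let $T[a,b]$ be the set of $j$ for which $w_j\cdot x(\tau)$ vanishes somewhere on $[a,b]$. The zeros of each such function are spaced one unit apart. So for $0<b-a<1$, almost surely,
$$s(x(b))-s(x(a))=\sum_{j\in T[a,b]}\pm e_j.\tag{3.2}$$

**Lemma 3.** *For fixed $W$, $0<\rho<1$ and $j\ne l$,*
$$\mathbb P(j\in T[0,\rho])=\rho,\qquad\mathbb P(j,l\in T[0,\rho])\le5\rho^2/\delta(w_j,w_l).$$

*Proof.* The zeros for unit $j$ are determined by the direction of the standard planar Gaussian $z_j=(w_j\cdot g,w_j\cdot g')$. This gives the first formula. The second is then trivial for $\rho>1/4$, so let $\rho\le1/4$.

Let $\theta$ be the angle between $w_j$ and $w_l$. Condition on the direction of $z_j$ and take it as the first axis. Then $z_l=(A,B\sin\theta)$, where $B$ is standard Gaussian and independent of $A$, and $\mathbb EA^2=2\cos^2\theta+\sin^2\theta\le2$.

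If both units belong to $T[0,\rho]$, then $|B|\sin\theta\le|A|\tan\pi\rho\le4\rho|A|$. The conditional probability of this inequality is at most
$$\sqrt{2/\pi}\cdot4\rho\sqrt2/\sin\theta\le5\rho/\sin\theta.\qquad∎$$

### 3.2 General Results

The next lemma bounds the chance that a new point violates a given linear relation among the units.

**Lemma 4.** *Let $W$ be regular, and let $\lambda\in\mathbb R^m\setminus H$ have exactly $\ell$ nonzero entries. Then*
$$\beta(\lambda):=\omega\{x:\lambda\cdot s(x)\ne0\}\ge c\,\frac\ell m\min\{(\log m)^2,(m/\ell)^{1/5}\}.$$

*Proof.* Let $S$ be the support of $\lambda$, let $\mu$ be the displayed minimum, and write $T=T[0,\rho]$. By stationarity,
$$2\beta(\lambda)\ge\mathbb P\big(\lambda\cdot s(x(0))\ne\lambda\cdot s(x(\rho))\big).$$
By equation 3.2, the two values differ whenever $|T\cap S|=1$.

**Case 1.** Suppose $\ell\ge2(\log m)^5$. Then at least $\ell/2$ units of $S$ are not crowded. For each such $j$, lemma 3 and equation 3.1 give
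$$\mathbb P(T\cap S=\{j\})\ge\rho-5\rho^2\Big(\frac m{(\log m)^2}+15m^{4/5}\ell^{1/5}\Big)\ge\rho-\frac{80\rho^2m}\mu.$$
Taking $\rho=\mu/(160m)$ yields $\beta(\lambda)\ge\ell\rho/8$, as required.

In the remaining cases $\ell<2(\log m)^5$, so it suffices to prove $\beta(\lambda)\ge c\delta_*$.

**Case 2.** Suppose some $j\in S$ has no twin. With $\rho=\delta_*/20$,
$$\mathbb P(T\cap S=\{j\})\ge\rho-5\rho^2\big(\delta_*^{-1}+15m^{4/5}\ell^{1/5}\big)=(3/4-o(1))\rho.$$

**Case 3.** Otherwise, since $\lambda\notin H$, some twin pair $p=\{j,l\}$ has $\lambda_j+\kappa_p\lambda_l\ne0$. By symmetry we may assume $\lambda_j\ne0$. Take $\rho=2\delta_*$. The event
$$j\in T,\qquad T\cap S\subset\{j,l\},\qquad x(0)\notin L_p$$
has probability at least $\rho-75\rho^2m^{4/5}\ell^{1/5}-\rho/4=(3/4-o(1))\rho$. On this event, $\lambda\cdot s$ changes by $\pm\lambda_j$ or by $\pm(\lambda_j+\kappa_p\lambda_l)$. Both are nonzero. ∎

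For a constant $t\ge1$, denote the set of units whose boundaries pass near a unit vector $x$ by
$$\Gamma(x)=\{j:|w_j\cdot x|\le t/(m\sqrt d)\}.$$

**Definition 4.** A subspace $U\subset\mathbb R^J$ is *$K$-spread* if $\dim(U\cap\mathbb R^B)\le(1-1/K)|B|$ for all $B\subset J$.

Every subspace of a $K$-spread space is $K$-spread.

**Lemma 5 (Escape principle).** *Fix $K,t\ge1$. Uniformly over regular $W$, sets $J\subset[m]$ and $K$-spread subspaces $U\subset\mathbb R^J$,*
$$\omega\{x:s_J(x)\in U,\ \Gamma(x)\cap J\ne\emptyset\}=o(1).\tag{3.3}$$

*Proof.* Let $v_j$ be the image of $e_j$ in $\mathbb R^J/U$. Every family $(v_j)_{j\in B}$ has rank at least $|B|/K$; in particular, $v_j\ne0$. Part 1 shows that the vectors $v_j$ met on a short arc are usually independent. Part 2 deduces that the arc rarely returns to $U$. Part 3 passes from arcs to $\Gamma$.

**Part 1.** Fix $L$ and put $T=T[0,L/m]\cap J$. We claim that $(v_j)_{j\in T}$ is dependent with probability $o(1)$. We use the random-subset argument of Katz and Trevisan (2000), which is also close to the pinning method of Coja-Oghlan et al. (2020).

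Fix a positive integer $q$ and $\eta\in(0,1)$, and choose $M$ with $(1-\eta^q)^M\le\eta$. A *recovery set* for $j$ is a set $B\subset J\setminus\{j\}$ with $|B|\le q$ and $v_j\in\operatorname{span}(v_l)_{l\in B}$. Call $j$ *rich* if it has $M$ disjoint recovery sets.

Select each element of $J$ independently with probability $\eta$. The selected vectors fail to span a given rich $v_j$ with probability at most $\eta$. The selected vectors and the unspanned rich vectors together span all rich vectors, and their expected number is at most $2\eta m$. So the rich vectors have rank at most $2\eta m$, and at most $2K\eta m$ indices are rich.

If $j$ is not rich, let $B_j$ be the union of a maximal disjoint family of its recovery sets. Then $|B_j|\le qM$, and $B_j$ meets every recovery set for $j$.

Suppose $(v_j)_{j\in T}$ is dependent and $|T|\le q$. Then $T\setminus\{j\}$ is a recovery set for some $j\in T$. Either $j$ is rich, or $j$ is crowded, or $j$ is neither and $T$ meets $B_j$. By Markov's inequality and lemma 3, dependence has probability at most
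$$\frac Lq+\big(2K\eta m+(\log m)^5\big)\frac Lm+\frac{5qML^2}{(\log m)^2}.$$
This tends to $L/q+2K\eta L$, which can be made arbitrarily small.

**Part 2.** Put $\rho=t/m$ and fix an integer $Q$. For $a=0,\dots,Q-1$, let $A_a$ be the event that $s_J(x(a\rho))\in U$ and $T[a\rho,(a+1)\rho]$ meets $J$. These events have the same probability.

If $A_a$ and $A_b$ both occur with $a<b$, equation 3.2 gives a nontrivial relation among the $v_j$ with $j\in T[0,Q\rho]\cap J$. By part 1, at most one of the events occurs, except with probability $o(1)$. Hence $\mathbb P(A_0)\le1/Q+o(1)$. Since $Q$ is arbitrary, $\mathbb P(A_0)=o(1)$.

**Part 3.** Condition on $x=g/|g|$, assumed to lie in the set of equation 3.3, and pick $j\in\Gamma(x)\cap J$. With probability at least $3/4$ we have $|g|\le2\sqrt d$, and then $|w_j\cdot g|\le2\rho$. Independently, with probability at least $0.15$, the number $w_j\cdot g'$ has modulus at least $1$ and sign opposite to $w_j\cdot x$.

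Since $\tan\pi\rho>2\rho$, these two events imply $j\in T[0,\rho]$. So the measure in equation 3.3 is at most $10\,\mathbb P(A_0)$. ∎

The last lemma bounds the number of points that stay away from a set of units.

**Lemma 6.** *There is an absolute constant $c_1\in(0,1/2]$ with the following property. Put $\psi(r)=r-c_1r(1-r)$. For fixed $t$, large $m$ and every $n\ge m$, the variable*
$$Z=\max_{J\subset[m]}\Big(\frac1n\#\{i\le n:\Gamma(x_i)\cap J=\emptyset\}-\psi\Big(1-\frac{|J|}m\Big)\Big)$$
*is nonnegative and satisfies $\mathbb EZ\le C/\sqrt t$.*

*Proof.* The choice $J=\emptyset$ gives $Z\ge0$.

For $x\sim\omega$ and $k=1,2$, the projection of $\sqrt d\,x$ on a $k$-dimensional subspace has density proportional to $(1-|y|^2/d)^{(d-k-2)/2}$. On $|y|\le1$, this density lies between two positive absolute constants. So $h=\omega\{x:j\in\Gamma(x)\}$ satisfies $ct\le mh\le Ct$. Two slabs of equal half-width contain the disc of that radius in the plane of their normals. Therefore $\omega\{x:j,l\in\Gamma(x)\}\ge c_1h^2$ for a suitable $c_1$.

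Put $\Delta=mh$, $\alpha=|J|/m$ and $u_J(x)=|\Gamma(x)\cap J|/\Delta$. Given $W$,
$$\mathbb E_xu_J=\alpha,\qquad\mathbb E_xu_Ju_{J^c}\ge c_1\alpha(1-\alpha).$$
The error $R=|u_J+u_{J^c}-1|$ does not depend on $J$. For fixed $x$, the size of $\Gamma(x)$ is binomial with mean $\Delta$, so $\mathbb E_{W,x}R^2\le1/\Delta$.

On $u\ge0$, the function $\phi(u)=1-(1-u)_+^2$ is $2$-Lipschitz and at most $1\{u>0\}$. Moreover,
$$\phi(u_J)\ge u_J+u_Ju_{J^c}-2R-R^2.$$
For $u_J\le1$, this follows from $\phi(u)=u+u(1-u)$. For $u_J>1$, it follows from $u_J\le1+R$ and $u_{J^c}\le R$.

Since $1-\psi(1-\alpha)=\alpha+c_1\alpha(1-\alpha)$, note 6 gives
$$\mathbb EZ\le\mathbb E(2R+R^2)+\frac4{n\Delta}\sum_{j=1}^m\mathbb E\Big|\sum_{i\le n}\xi_i1\{j\in\Gamma(x_i)\}\Big|\le\frac2{\sqrt\Delta}+\frac1\Delta+4\sqrt{\frac m{n\Delta}}.\qquad∎$$

## 4 Overfull Subspaces

We examine subspaces according to their dimension. Exposing the rows one at a time goes back to Komlós (1967). The separation of sparse from dense relations is also standard for random matrices (for example, Rudelson and Vershynin, 2008).

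### 4.1 Low-Dimensional Case

**Proposition 1.** *For each $\eta>0$ there is $\varepsilon_0>0$ such that, with probability at least $1-\eta-o(1)$, no overfull subspace has dimension at most $\varepsilon_0m$.*

*Proof.* Let $F$ be a uniformly random three-dimensional subspace of $\mathbb R^d$, independent of $W$. The units cut the unit sphere of $F$ into cells of constant pattern. Let $M$ be the $\ell_8$ norm of the vector of normalized cell areas.

Given $F$, the boundaries are $m$ independent uniform great circles, and $\mathbb EM^8$ is the probability that eight uniform points share a cell. Let $\Theta$ be the largest angle between the first point and the other seven. Since $\mathbb P(\Theta\le\theta)\le\theta^{14}$,
$$\mathbb EM^8\le\mathbb E(1-\Theta/\pi)^m\le\mathbb Ee^{-m\Theta/\pi}\le14!\,(\pi/m)^{14}.$$
Hence $\mathbb EM\le Cm^{-7/4}$.

The elements of an $r$-dimensional subspace $U$ are determined by some $r$ coordinates. For $r\ge1$, the corresponding circles form at most $2r^2$ cells. So at most $2r^2$ cells of the full arrangement have patterns in $U$. By Hölder's inequality, their total area is at most $2r^{7/4}M$.

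Average over $F$ and apply Markov's inequality to $\mathbb E_FM$. With probability at least $1-\eta$ over $W$,
$$\omega\{x:s(x)\in U\}\le A(\dim U/m)^{7/4}\quad\text{for all }U\ne\{0\},\qquad A=C/\eta.$$

Fix such a $W$. An overfull subspace of dimension $r$ is spanned by the patterns of $r$ points and contains those of $(d-1)r$ other points. The probability that one exists is at most
$$\binom Nr\binom N{(d-1)r}\Big(A\Big(\frac rm\Big)^{7/4}\Big)^{(d-1)r}\le\Big[\frac{edm}r\Big(5A\Big(\frac rm\Big)^{3/4}\Big)^{d-1}\Big]^r\le\Big(15A\Big(\frac rm\Big)^{1/4}\Big)^{(d-1)r}.$$
The last step uses $ed\le3^{d-1}$ and $d-1\ge2$. Choose $\varepsilon_0<1$ with $15A\varepsilon_0^{1/4}\le1/2$. The sum over $1\le r\le\varepsilon_0m$ is then $o(1)$ by dominated convergence. ∎

### 4.2 Intermediate Case

**Proposition 2.** *Fix $\varepsilon>0$. Uniformly in $n\ge2m$, w.h.p. every subspace $U\subset\mathbb R^m$ satisfies*
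$$\#\{i\le n:s(x_i)\in U\}\le n\big(\psi(\dim U/m)+\varepsilon\big).$$

*Proof.* Fix $K,t\ge1$. For $I\subset[n]$, $J\subset[m]$ and $i\in I$, let $U_i$ be the span of the vectors $s_J(x_{i'})$ with $i'\in I$, $i'<i$. Call $i$ *exceptional* for $(I,J)$ if $U_i$ is $K$-spread, $s_J(x_i)\in U_i$, and $\Gamma(x_i)$ meets $J$.

Given regular $W$ and the earlier points, lemma 5 bounds the probability that $i$ is exceptional by some $\gamma_m=o(1)$. So the probability that some $(I,J)$ has at least $n/K$ exceptional indices is at most $2^m4^n\gamma_m^{n/K}=o(1)$. Assume that this does not happen.

Given $U$, put $r=\dim U/m$ and $I=\{i\le n:s(x_i)\in U\}$. Let $D_J$ be the matrix with rows $s_J(x_i)$, $i\in I$. Choose $J$ to minimize
$$\operatorname{rank}D_J+(1-1/K)(m-|J|).$$
The row space $V$ of $D_J$ is $K$-spread. Indeed, for $B\subset J$, minimality gives
$$\dim(V\cap\mathbb R^B)=\operatorname{rank}D_J-\operatorname{rank}D_{J\setminus B}\le(1-1/K)|B|.$$
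Write $u=1-|J|/m$ and $v=\operatorname{rank}D_J/m$. Then $u+v\le1$, and comparison with the choice $[m]$ gives $u+v\le r+1/K$.

Every $U_i$ is contained in $V$ and is therefore $K$-spread. So each $i\in I$ has $\Gamma(x_i)\cap J=\emptyset$, or is exceptional, or enlarges $U_i$. Since $n\ge2m$ and $1/2\le\psi'\le3/2$ on $[0,1]$,
$$\frac{|I|}n\le\psi(u)+Z+\frac1K+\frac v2\le\psi(u+v)+Z+\frac1K\le\psi(r)+Z+\frac3K.$$
Take $K\ge6/\varepsilon$. By lemmas 2 and 6, the conclusion fails with probability at most $C/(\varepsilon\sqrt t)+o(1)$. The conclusion does not involve $t$, which may be taken arbitrarily large. ∎

### 4.3 High-Dimensional Case

**Proposition 3.** *There is an absolute $\varepsilon_2>0$ such that w.h.p. every overfull $U$ with $\dim U^\perp\le\varepsilon_2m$ satisfies $U^\perp\subset H$.*

*Proof.* We may assume that $W$ is regular. By lemma 4, there are absolute constants $\varepsilon_1,\beta_0\in(0,1)$ such that every $\lambda\notin H$ with support size $\ell$ satisfies
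$$\beta(\lambda)\ge48\frac\ell m\log\frac{em}\ell\quad\text{if }\ell\le\varepsilon_1m,\qquad\beta(\lambda)\ge\beta_0\quad\text{if }\ell>\varepsilon_1m.\tag{4.1}$$

Suppose $U$ violates the proposition. Put $k=\dim U^\perp$ and $I=\{i\le N:s(x_i)\in U\}$. By equation 2.2, $N-|I|<dk$. Let $S$ be the union of the supports of the vectors in $U^\perp$, and put $\ell=|S|\ge k$. A real vector space is not a finite union of proper subspaces, so $U^\perp\setminus H$ contains a vector with support exactly $S$.

**Case 1: $\ell\le\varepsilon_1m$.** The space $U$ is spanned by patterns. So $U^\perp$ consists of the vectors of $\mathbb R^S$ orthogonal to $s(x_i)$, $i\in I_0$, for some $I_0\subset I$ of size $\ell-k$.

Fix $S$ of size $\ell$ and $I_0$ of size at most $\ell$, and condition on $W$ and the points of $I_0$. If possible, choose $\lambda\notin H$ with support $S$ that is orthogonal to their patterns. If this pair $(S,I_0)$ comes from a violating $U$, then $\lambda\in U^\perp$. In that case fewer than $d\ell$ points satisfy $\lambda\cdot s(x_i)\ne0$.

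At least $N/2$ points remain unexposed. By equation 4.1, the number of them with $\lambda\cdot s(x_i)\ne0$ is binomial with mean at least $24d\ell\log(em/\ell)$. By note 5, it is less than $d\ell$ with probability at most $(em/\ell)^{-3d\ell}$.

The number of pairs $(S,I_0)$ is at most $(em/\ell)^\ell(edm/\ell)^\ell\le(em/\ell)^{2d\ell}$. So this case has probability at most $\sum_{\ell=1}^m(em/\ell)^{-3\ell}=o(1)$.

**Case 2: $\ell>\varepsilon_1m$.** Let $\varepsilon_2\le\min(1/12,\beta_0/8)$, and put $n=\lceil d/2\rceil m$. Then $n\ge2m$ and $N/2\le n\le2N/3$.

The set $I\cap[n]$ has at least $(1-2\varepsilon_2)n$ elements. On the event of proposition 2 with $\varepsilon=\varepsilon_2$, its patterns span a space of dimension at least $(1-3\varepsilon_2)m$. There are at least $N/4$ later indices in $I$, and they enlarge this span at most $3\varepsilon_2m\le\beta_0N/8$ times.

Now fix any $I$ with $N-|I|\le\varepsilon_2N$, and expose its points in order. Call a step *open* if some $\lambda\notin H$ with more than $\varepsilon_1m$ nonzero entries is orthogonal to all earlier patterns of $I$. Call it *successful* if it is not open or if it enlarges the span. By equation 4.1, every step is successful with conditional probability at least $\beta_0$.

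For a violating $U$, all steps are open. So at most $\beta_0N/8$ of the steps after index $n$ are successful. By comparison with a binomial variable, this has probability at most $e^{-\beta_0N/32}$.

There are at most $(e/\varepsilon_2)^{\varepsilon_2N}$ sets $I$. For a sufficiently small absolute $\varepsilon_2$, the union bound is $o(1)$. ∎

### 4.4 Main Results

**Theorem 1.** *Uniformly in $d\ge3$, w.h.p. every overfull subspace $U$ satisfies $U^\perp\subset H$.*

*Proof.* Fix $\eta>0$ and write $r=\dim U/m$. Proposition 1 excludes $r\le\varepsilon_0$, and proposition 3 treats $r\ge1-\varepsilon_2$. Between these values, $\psi(r)\le r-c_1\varepsilon_0\varepsilon_2$. So proposition 2, with $n=md$ and $\varepsilon=c_1\varepsilon_0\varepsilon_2$, gives $\operatorname{ex}(U)\le0$. The total failure probability is at most $\eta+o(1)$, and $\eta$ is arbitrary. ∎

**Theorem 2 (Exact threshold).** *There is a sequence $\eta_m\to0$ such that, for every $d\ge4$, the nonzero rows of $\Phi_{md}$ are linearly independent with probability at least $1-\eta_m$. In particular:*

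1. *For $N\le md$, the NTK on $N$ points is invertible with probability at least $1-\eta_m-N2^{-m}$. For $N>md$, it is never invertible.*
2. *With probability at least $1-\eta_m-md\,2^{-m}$, we have $\operatorname{rank}\Phi_N=\min(N,md)$ for all $N$ simultaneously.*

*Proof.* By lemma 2, $H=\{0\}$ w.h.p. Theorem 1 then leaves only $\mathbb R^m$ as a candidate overfull subspace, and its excess is zero. Equation 2.3 gives the first assertion. The other two follow because each point is dead with probability $2^{-m}$. ∎

**Remark 1.** If $N\to\infty$ and $4\le d\le N/(2\log_2N)$, the smallest width with an invertible NTK is w.h.p. exactly $\lceil N/d\rceil$. For larger $d$ and $m\to\infty$, dead points are the only further obstacle. They play the role that isolated vertices play in the rank of a random graph (Costello and Vu, 2008).

**Remark 2.** Near the initialization, the outputs on the data equal $\Phi_N$ applied to $(a_jw_j)_{j\le m}$. On the event of part 2, exactly $md$ random samples are therefore necessary and sufficient to identify the network locally, up to rescaling of its units.

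## 5 Exceptional Input Dimensions

### 5.1 Three-Dimensional Case

In dimension three, twins do occur, and theorem 1 lets us compute their effect. Put $\zeta=\pi^2/36$ and
$$Y=3P_0+2P_1+P_2,$$
where $P_0,P_1,P_2$ are independent Poisson variables with means $\zeta,2\zeta,3\zeta$. Let $Y'$ be an independent copy of $Y$.

**Theorem 3.** *For $d=3$, the corank of $\Phi_{3m}$ converges in distribution to $Y+(Y'-3)_+$. In particular,*
$$\mathbb P(\Phi_{3m}\text{ is invertible})\to e^{-12\zeta}\Big(1+6\zeta+\frac{21}2\zeta^2+\frac92\zeta^3\Big)=0.1314\ldots.\tag{5.1}$$
*If $3m-N\to\infty$, then $\Phi_N$ has rank $N$ w.h.p.*

*Proof.* The proof expresses the corank through the lunes, finds its limit, and then treats spare parameters. For a twin pair $p$, let $k_p$ be the number of points $x_1,\dots,x_{3m}$ in $L_p$.

**Part 1.** The expected number of twin pairs is at most $m^2\delta_*^2$. For fixed $x$, a given pair is a twin pair whose lune contains $x$ with probability at most $\delta_*^3$, by rotation invariance. These events are independent for disjoint pairs. Hence $\mathbb E\sum_pk_p\le3m^3\delta_*^3$, and
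$$3m\,\mathbb E\sum_{p\cap p'=\emptyset}\omega(L_p\cap L_{p'})\le3m^5\delta_*^6=o(1),\tag{5.2}$$
where the sums run over twin pairs.

So w.h.p. the following statements hold. The weights are regular, and the conclusion of theorem 1 holds. No point is dead or lies in the lunes of two twin pairs. There are at most $\sqrt m$ twin pairs, and $\sum_pk_p\le\sqrt m$.

By equations 2.2 and 2.3, the corank is then the maximum, over subspaces $\Lambda\subset H$, of
$$\operatorname{ex}(\Lambda^\perp)=3\dim\Lambda-\#\{i:s(x_i)\not\perp\Lambda\}.$$
Write $\lambda\in H$ as $\sum_p\alpha_pb_p$, and put $\chi(\lambda)=\sum_{p:\kappa_p=-1}\alpha_p$. Then $\lambda\cdot s(x_i)$ equals $\chi(\lambda)$ outside the lunes, and equals $\chi(\lambda)\pm\alpha_p$ on $L_p$.

If $\chi$ does not vanish on $\Lambda$, the excess is at most $4\sqrt m-3m<0$. Otherwise, let $\mathcal P$ be the set of pairs $p$ for which $\alpha_p$ does not vanish identically on $\Lambda$. Exactly $\sum_{p\in\mathcal P}k_p$ points have patterns not orthogonal to $\Lambda$. Therefore
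$$\operatorname{ex}(\Lambda^\perp)\le\sum_{p\in\mathcal P}(3-k_p)-3\cdot1\{\kappa_p=-1\text{ for some }p\in\mathcal P\}.\tag{5.3}$$
Conversely, for any set $\mathcal P$ of twin pairs, the choice $\Lambda=\operatorname{span}(b_p)_{p\in\mathcal P}\cap\ker\chi$ gives an excess at least equal to the right side. Maximizing over $\mathcal P$ yields
$$\operatorname{corank}\Phi_{3m}=Y_m^++(Y_m^--3)_+,\qquad Y_m^\pm=\sum_{p:\kappa_p=\pm1}(3-k_p)_+.\tag{5.4}$$

**Part 2.** Put $u_p=3m\theta_p/\pi$, which is the conditional mean of $k_p$. For any pair of units and either sign,
$$\mathbb P(\kappa_p=\pm1,\ \theta_p\le\theta)=(1-\cos\theta)/2\qquad(0\le\theta\le\pi/2).$$
For fixed $u_0$, the expected number of pairs of a given sign with $u_p\le u_0$ therefore tends to $\zeta u_0^2/2$. These pairs are twins when $m$ is large.

The variable $(\kappa_p,u_p)$ is independent of the variables of all pairs disjoint from $p$. By rotation invariance, the variables of any two distinct pairs are also independent. Partition $[0,u_0]$ into finitely many intervals, and apply note 7 to the indicators indexed by a pair, a sign and an interval. The error is $O(m^3\cdot m^{-4})$. Thus, on $[0,u_0]$, the values $u_p$ of the two signs converge to independent Poisson processes of intensity $\zeta u\,du$.

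Given $W$, the numbers of points in disjoint sets are multinomial. By equation 5.2, overlaps of lunes are negligible. So the counts $k_p$ with $u_p\le u_0$ are asymptotically independent Poisson variables with means $u_p$.

The expected number of twin pairs with $u_p>u_0$ and $k_p\le3$ is at most
$$C\int_{u_0}^\infty u(1+u)^3e^{-u/2}\,du,$$
so we may let $u_0\to\infty$. For each sign and each $k\le3$, the number of twin pairs with $k_p=k$ then converges to a Poisson variable of mean
$$\int_0^\infty\zeta u\,e^{-u}\frac{u^k}{k!}\,du=(k+1)\zeta.$$
The convergence is joint, and the limits are independent. Equation 5.4 now gives the limit law. The limit in equation 5.1 is $\mathbb P(Y=0)\,\mathbb P(Y\le3)$.

**Part 3.** Let $G$ be the number of twin pairs with $k_p\le3$. By part 2, $G$ is bounded in probability.

Suppose the first $N\le3m$ rows are dependent. On the event of part 1, lemma 1 gives an overfull $U$ with $N>3\dim U$. For $\Lambda=U^\perp$, equation 5.3 implies $\sum_{p\in\mathcal P}(3-k_p)>0$. Hence $\mathcal P$ has at most $3G$ pairs with $k_p\ge4$, and $\dim\Lambda\le|\mathcal P|\le4G$. It follows that $3m-N<12G$, which has probability $o(1)$ when $3m-N\to\infty$. ∎

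### 5.2 Two-Dimensional Case

**Proposition 4.** *For $d=2$, the ratio $\operatorname{rank}\Phi_{2m}/(2m)$ tends to $5/9$ in probability.*

*Proof.* Replace each $s(x_i)$ by the sign vector $2s(x_i)-\mathbf 1$. This changes the rank by at most $2$. The new rows are invariant under $x_i\mapsto-x_i$, so we may place all points in a half-circle starting at the boundary of the first unit.

The other boundaries cut this half-circle into $m$ arcs. The differences of consecutive sign vectors span $m-1$ coordinate directions, and the remaining coordinate is nonzero. So the $m$ sign vectors are independent. The new rank is almost surely $\sum_a\min(2,n_a)$, where $n_a$ counts the points in arc $a$.

By exchangeability, $(n_a)$ is uniform among the sequences of $m$ nonnegative integers with sum $2m$. Any two entries converge jointly to independent variables with $\mathbb P(n_a=k)=\frac13(\frac23)^k$. By Chebyshev's inequality, the rank divided by $m$ tends to $2-\frac23-\frac29=\frac{10}9$. ∎

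## 6 Application in Deep Layers

Consider the network
$$f(x)=a^T\sigma(W_L\sigma(\cdots\sigma(W_1x))).$$
The $m$ rows of $W_1$ and the data have independent uniform directions. The other widths are arbitrary. The parameters $(W_2,\dots,W_L,a)$ have a joint density and are independent of $W_1$ and the data. We set $\sigma'(0)=0$, and call a point *alive* if it activates at least one unit in every hidden layer.

**Theorem 4.** *Let $d\ge4$ and $N\le md$. With probability at least $1-\eta_m$, where $\eta_m$ is as in theorem 2, the rank of the NTK of $f$ equals the number of alive points among $x_1,\dots,x_N$.*

*Proof.* A point that is not alive has zero gradient. Let $D_i^{(l)}$ be the diagonal matrix of activation indicators of $x_i$ in layer $l$. The gradient at $x_i$ with respect to $W_1$ is
$$\big(D_i^{(1)}W_2^TD_i^{(2)}\cdots W_L^TD_i^{(L)}a\big)\otimes x_i.\tag{6.1}$$

Fix $W_1$ and the data in the event of theorem 2. Fix also any diagonal $0/1$ matrices $D_i^{(l)}$ for $l\ge2$, and keep the indices $i$ for which all $L$ matrices are nonzero. The minors of the rows in equation 6.1 are polynomials in $(W_2,\dots,W_L,a)$.

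When all these parameters equal $1$, row $i$ is a positive multiple of $s(x_i)\otimes x_i$. These rows are independent by theorem 2. So some maximal minor is a nonzero polynomial, and it is nonzero almost surely. There are finitely many choices of the matrices $D_i^{(l)}$, so the conclusion holds for the ones that actually occur. ∎

**Remark 3.** For deep networks in arbitrary dimension, Karhadkar et al. (2024) assume pyramidal widths and a first layer of order at least $N\delta^{-4}$, where $\delta$ is the separation of the data. For invertibility on isotropic data, theorem 4 needs only $\lceil N/d\rceil$ first-layer units and no ordering of the widths.

## 7 Discussion

For isotropic data and weights with $d\ge4$, the ReLU NTK reaches full rank exactly at the parameter count, apart from dead points. Dimension three is critical because the closest two of $m$ random directions are then at distance of order $1/m$. At that distance, only a bounded number of data points distinguish the two units.

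Three questions are not settled here. The proof gives neither an explicit rate for $\eta_m$ nor a lower bound on the smallest eigenvalue at $N=md$. It uses isotropy, so networks with biases need a separate analysis. Finally, theorem 4 counts only the parameters of the first layer; the exact threshold when all layers contribute remains open.
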